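# ON THE MILDEST CONTINUITY CONDITION FOR NEWTON'S METHOD AT MONOTONE SOLUTIONS OF x″ + f(x) = 0

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Newton's iteration for the scalar two-point problem $x''+f(x)=0$, started from a function with positive derivative, when only a concave modulus of continuity $\omega$ of $f$ itself is known. A theorem of Kantorovich type holds if and only if $\int_0^1\omega(h)^2h^{-2}\,dh<\infty$. When the integral diverges, there are exact 2-cycles that satisfy all the other hypotheses and have arbitrarily small steps. For $\omega(h)=h^s$ with $1/2<s<1$, the worst-case R-order is exactly $(1+\sqrt{1+8s})/2$. Examples show that smooth starting functions do not lower the threshold, and that monotonicity cannot be dropped for any non-Lipschitz modulus.

## INTRODUCTION

A standard test for Newton's iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\tag{1}$$

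is the boundary value problem

$$x''+f(x)=0,\qquad x(0)=y_0,\quad x(1)=y_1.\tag{2}$$

Argyros [1] gives a convergence theorem in terms of a bound for $F'(x_0)^{-1}$, the length of the first step, and a Hölder constant of $F'$ with exponent $p\in[0,1]$. He applies it to a discretization of (2) with $f(x)=x^{1+p}$ and zero boundary values. For (2), the Hölder hypothesis asks that $f\in C^{1+p}$. This condition still makes sense for $-1<p<0$, where $f$ may be nowhere differentiable.

We determine how far $p$ can be lowered. If $x_0'>0$, a theorem of this kind holds for $p>-1/2$ and fails for $p\le-1/2$. For $-1/2<p<0$ the best possible order is $(1+\sqrt{9+8p})/2$. With the zero boundary values of [1], no negative $p$ is admissible. Our counterexamples have smooth $f$, so they do not depend on how (1) is interpreted. What they exclude is a convergence criterion that sees $f$ only through its size and modulus of continuity.

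The classical theorems [2–4] need a modulus of continuity for $F'$, and the semismooth theory [5] needs a Lipschitz nonlinearity. The closest work known to us is that of D. and G. Wachsmuth [6]. They show that $x\mapsto\operatorname{sign}x$ is differentiable into a negative Sobolev space where $x$ crosses zero transversally, and deduce superlinear convergence. We also use transversality, but our $f$ can have infinite variation on every interval. The roughness that one step leaves in an iterate then interacts with $f$ at the next step. This interaction causes both the threshold and the unusual order.

Our tools are Young's integral [7], the treatment of a singular potential through its primitive [8], and Oskolkov's discretization of a modulus [9]. The cycles use the known fact that small fast oscillations can enclose a fixed area and so produce a drift [10, 11].

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put

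$$J(h)=\int_0^h\omega(r)^2r^{-2}\,dr.\tag{3}$$

We write $\|g\|_0$ for the supremum norm, $[g]_\omega=\sup|g(t)-g(\tau)|/\omega(|t-\tau|)$, and $\|g\|_\omega=\|g\|_0+[g]_\omega$ for the norm of $C^\omega$. If $\omega(h)=h^s$, we use the subscript $s$.

Let $X=\{z\in C^1[0,1]:z(0)=z(1)=0\}$, with $\|z\|=\|z'\|_0$. Then $\|z\|_0\le\|z\|/2$ and $\|z\|_\omega\le2\|z\|$. Let $K$ be the inverse of $-d^2/dt^2$ with zero boundary values. For continuous $Q$ and $z\in X$, with $Q'$ taken as a distribution,

$$(KQ')'=-Q+\int_0^1Q,\qquad \|K(Q'z)\|\le3\|Q\|_0\|z\|.\tag{4}$$

The inequality follows from $Q'z=(Qz)'-Qz'$. Let $l$ be the affine function with the given boundary values. For $x\in l+X$, and at first for $f\in C^1$, set

$$F(x)=x-l-Kf(x),\qquad F'(x)=\mathrm{Id}-T_x,\qquad T_xz=K(f'(x)z).\tag{5}$$

Then (2) is the equation $F(x)=0$, and (1) reads

$$x_{n+1}''+f(x_n)+f'(x_n)(x_{n+1}-x_n)=0.\tag{6}$$

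We need four lemmas. The first is Young's inequality [7].

**Lemma 1.** Let $J(1)<\infty$ and $a,b\in C^\omega(I)$, where $|I|\le1$. The left Riemann sums on equal subintervals converge to an integral $\int_Ia\,db$, with error at most $[a]_\omega[b]_\omega|I|J(h)$ at mesh $h$. The integral is continuous under uniform convergence with bounded seminorms. Moreover, for $t_0\in I$ and $0<h\le1$,

$$\Big\|\int_{t_0}^t a\,db\Big\|_\omega\le C\|a\|_\omega[b]_\omega,\tag{7}$$

$$\Big|\int_Ia\,db\Big|\le C\max(|I|,h)\,[b]_\omega\Big(\|a\|_0\frac{\omega(h)}h+[a]_\omega J(h)\Big).\tag{8}$$

**Proof.** Halving the mesh $h$ changes the sum by at most

$$[a]_\omega[b]_\omega|I|\,\omega(h/2)^2/h\le[a]_\omega[b]_\omega|I|\,\big(J(h)-J(h/2)\big).$$

Summation gives the error bound for smooth $b$. The bound is uniform, so it gives the general case by mollification, as well as the continuity. Use a sum with one term for (7), and one with $\lceil|I|/h\rceil$ terms for (8). ∎

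The usual rules of integration carry over by approximation.

**Definition 2.** A sequence of continuous functions on a fixed compact interval is *negligible* if their primitives vanishing at the left endpoint tend to zero in $C^\omega$. We suppress the index $N$ of such sequences.

**Lemma 2.** Uniformly null sequences are negligible. So is the product of a negligible sequence with a sequence bounded in $C^1$. If $z''+gz=r$, where $g,r$ are negligible and the Cauchy data of $z$ at one point are bounded, then $z''$ is negligible.

**Proof.** The first statement is clear. For negligible $g$, integration by parts gives $\|\int gz\|_\omega\le o(1)\|z\|_{C^1}$, which proves the second. For the third, the same bound gives $\|z\|_{C^1}\le C+o(1)\|z\|_{C^1}$, so $gz$ is negligible. ∎

**Lemma 3.** Let $J(1)=\infty$ and $\chi\in C_c^\infty(\mathbb R)$. There are sequences of smooth functions $a,b$, supported in $\operatorname{supp}\chi$ and tending to zero in $C^\omega$, such that $ab'+\chi^2$ is negligible.

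**Proof.** Since $J(1)=\infty$, the monotone ratio $\omega(h)/h$ tends to infinity as $h\to0$. Put $h_0=1$, write $\omega_j=\omega(h_j)$, and let $h_{j+1}$ be the largest $h<h_j$ with

$$\omega(h)\le\omega_j/2,\qquad \omega(h)/h\ge2\omega_j/h_j.$$

Then $h_{j+1}\le h_j/4$, and summing two geometric series gives

$$\sum_j\omega_j\min(1,h/h_j)\le4\omega(h).\tag{9}$$

At $h=h_{j+1}$ one of the two defining inequalities is an equality. Hence the integral of $\omega(r)^2/r^2$ over $[h_{j+1},h_j]$ is at most $4\omega_{j+1}^2/h_{j+1}$ or at most $4\omega_j^2/h_j$. Therefore $S_N=\sum_{j\le N}\omega_j^2/h_j\to\infty$.

Set $c_j=(2/S_N)^{1/2}\omega_j$ and

$$\tilde a=\sum_{j\le N}c_j\sin(t/h_j),\qquad \tilde b=\sum_{j\le N}c_j\cos(t/h_j).$$

Both tend to zero in $C^\omega$ by (9). The constant term of $\tilde a\tilde b'$ is $-\frac12\sum c_j^2/h_j=-1$. Each other term coming from a pair $(i,j)$ has frequency between $3/(4h_k)$ and $2/h_k$, where $k=\max(i,j)$. Its integral over an interval of length $h$ is thus at most $Cc_ic_j\min(1,h/h_k)$. By (9), these bounds sum to at most $C\omega(h)/S_N$. So $\tilde a\tilde b'+1$ is negligible.

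Take $a=\chi\tilde a$ and $b=\chi\tilde b$. Then $ab'+\chi^2=\chi^2(\tilde a\tilde b'+1)+\chi\chi'\tilde a\tilde b$, and Lemma 2 applies. ∎

**Lemma 4.** If $y_0=0$, $y_1=1$, and $f$ is continuous with $\|f\|_0\le1/2$, then (2) has exactly one solution $u$, and $\|u'-1\|_\omega\le2\|f\|_0$.

**Proof.** Schauder's theorem gives a solution. Every solution satisfies the bound, since $|u''|\le\|f\|_0$ and $u'=1$ somewhere. In particular $u'\ge1/2$. By conservation of energy,

$$u^{-1}(y)=\int_0^y\Big(u'(0)^2-2\int_0^\xi f\Big)^{-1/2}d\xi .$$

The condition $u^{-1}(1)=1$ determines $u'(0)$, and hence $u$. ∎

## MAIN RESULTS

**Definition 3.** Let $J(1)<\infty$, $f\in C^\omega(\mathbb R)$, $x'\in C^\omega[0,1]$ and $x'>0$. We define $f'(x)$ as the distributional derivative of

$$Q_x(t)=\int_0^t\frac{df(x)}{x'},$$

and define $F'(x)$ by (5). This is the usual derivative when $f\in C^1$. In general, by Lemma 1 and (4), it is the norm limit of the usual derivatives for mollifications of $f$.

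**Theorem 1.** Let $J(1)<\infty$ and $M\ge1$. There is $\eta=\eta(\omega,M)>0$ with the following property. Assume that

(a) $\|f\|_\omega\le M$;

(b) $x_0\in l+X$, $\;1/M\le x_0'\le M$, and $[x_0']_\omega\le M$;

(c) $\|F'(x_0)^{-1}\|\le M$;

(d) $k_0=\|x_1-x_0\|\le\eta$.

Then (1) is well defined and converges superlinearly in $C^1$ to a classical solution $x^*$ of (2), and $\|x_n-x^*\|\le2^{1-n}k_0$.

**Proof.** Constants depend only on $\omega$ and $M$. Let $\mathcal M$ be the closed convex set of $x\in l+X$ with $1/(2M)\le x'\le2M$ and $[x']_\omega\le2M$. By (7), for $x\in\mathcal M$,

$$\|Q_x\|_\omega\le C[f]_\omega,\qquad\|(T_xz)'\|_\omega\le C[f]_\omega\|z\|_\omega.\tag{10}$$

Let $v,w\in\mathcal M$ and $r=\|v-w\|\le1$. Comparing Riemann sums with $\lceil1/h\rceil$ terms gives $\|Q_v-Q_w\|_0\le C(J(h)+\omega(r)/h)$. Take $h=\omega(r)^{1/2}$ and use (4). We obtain

$$\|F'(v)-F'(w)\|\le\rho(r):=C\big(J(\omega(r)^{1/2})+\omega(r)^{1/2}\big),\tag{11}$$

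where $\rho(r)\to0$ as $r\to0$. The formula

$$F(w)-F(v)=\int_0^1F'(v+\theta(w-v))(w-v)\,d\theta$$

holds for smooth $f$, and hence in general by mollification.

Write $k_j=\|x_{j+1}-x_j\|$. Suppose that $x_j\in\mathcal M$ and $k_j\le2^{-j}k_0$ for $j\le n$. Then $\|x_{n+1}-x_0\|\le2k_0$. From

$$x_{n+1}=l+Kf(x_n)+T_{x_n}(x_{n+1}-x_n)$$

and (10) we get $[x_{n+1}']_\omega\le M+Ck_n$. So $x_{n+1}\in\mathcal M$ if $\eta$ is small. By (11) and Banach's lemma, $\|F'(x_{n+1})^{-1}\|\le2M$. The integral formula now gives

$$k_{n+1}\le2M\rho(k_n)k_n\le k_n/2.$$

This completes the induction, and $k_{n+1}=o(k_n)$ gives superlinear convergence. The limit satisfies $F(x^*)=0$, so it is of class $C^2$ and solves (2). ∎

The next theorem shows that Theorem 1 is false for every other modulus, already with $M=3$.

**Theorem 2.** Let $J(1)=\infty$, $y_0=0$, $y_1=1$ and $0<\eta\le1/2$. There are $f\in C_c^\infty(\mathbb R)$ with $\|f\|_\omega\le\eta$, and distinct smooth $x_0,x_1\in l+X$, such that (1) maps $x_0$ to $x_1$ and $x_1$ to $x_0$. Each of $x_0$, $x_1$ and the unique solution $x^*$ satisfies

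$$\|x'-1\|_\omega\le\eta,\qquad\|F'(x)^{-1}\|\le3.\tag{12}$$

**Proof.** By (6), the equations of a cycle $v,w$ are

$$w''=f'(v)d-f(v),\qquad v''=-f'(w)d-f(w),\qquad d=v-w.\tag{13}$$

We solve them on a long interval and then rescale.

Fix a small $\varepsilon>0$. Let $\chi=\sqrt\varepsilon\,\chi_0$, where $\chi_0\in C_c^\infty(-1,1)$ is a fixed even function with $\int\chi_0^2=2$. Put

$$\psi(t)=\int_0^t\chi^2,\qquad\bar v(t)=10+\int_0^te^{-\psi},\qquad\bar w(t)=-10+\int_0^te^{\psi}.$$

The functions $\bar v,\bar w$ are affine on each side of $[-1,1]$ and exchange their slopes across it. Their difference $\bar d$ is even and has simple zeros at $\pm t_*$, where $t_*=10/\varepsilon+O(1)$. Take $a,b$ from Lemma 3. All limits below are taken as $N\to\infty$ with $\varepsilon$ fixed.

*Claim 1. There are $f\in C_c^\infty(\mathbb R)$ with $\|f\|_\omega\to0$, and solutions of (13) on $[-1,1]$, such that $v-\bar v$, $w-\bar w$ and their first derivatives tend to zero in $C^\omega$.*

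On $[-1,2]$ define $V,W$ by

$$V'=e^{-\psi}(1+a),\qquad W'=e^{\psi}(1+b),\qquad V(-1)=\bar v(-1),\quad W(-1)=\bar w(-1).$$

By Lemmas 2 and 3, both of the following sequences are negligible:

$$V'W''=b'+(ab'+\chi^2)+\chi^2(a+b+ab),\qquad W'V''=(a+b+ab)'-V'W''.$$

Solve the linear equations

$$(V-W)A'-V'A=V'W'',\qquad(V-W)B'+W'B=-W'V''\tag{14}$$

with $A(-1)=B(-1)=0$. The integrating factors and $1/(V-W)$ are bounded in $C^1$, so $A,B\to0$ in $C^\omega$. Both functions vanish near $-1$. On $[1,2]$ the right sides of (14) vanish, so $A',B'\to0$ uniformly there.

The increasing functions $V,W$ have ranges in $(8,13)$ and $(-12,-7)$, respectively. Let $\zeta$ be a smooth cutoff equal to 1 on $[-1,1]$ and to 0 near 2. Define

$$f(V(t))=\zeta(t)A(t),\qquad f(W(t))=\zeta(t)B(t),$$

and put $f=0$ elsewhere. Then $f$ is smooth and $\|f\|_\omega\to0$. On $[-1,1]$, equations (14) say that $v=V$, $w=W$ solve (13).

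*Claim 2. The solution and its convergence extend to $[-2t_*,2t_*]$.*

On $[W(1),0]\cup[V(1),\infty)$, both $f$ and $f'$ tend to zero uniformly. For $1\le t\le7$, the values of $v,w$ stay in this set as long as $0.8\le v',w'\le1.2$. Thus $v'',w''\to0$ uniformly, and the slope bounds persist up to $t=7$.

For $t\ge7$, continue $w$ affinely, solve $d''+f'(w)d=-f(w)$, and put $v=w+d$. Since $w'$ is constant, $f'(w)=(f(w))'/w'$ is negligible. By Lemma 2 so is $d''$, which gives the required convergence. In particular $v>13$. Hence $f(v)=f'(v)=0$, and both equations (13) hold.

For $t\le-1$, continue $v$ affinely, solve $d''+f'(v)d=f(v)$, and put $w=v-d$. The same argument gives convergence. In particular $w$ is increasing, so $w\le W(-1)$ and $f(w)=f'(w)=0$. Again (13) holds. The resulting pair solves a smooth system and is therefore smooth.

*Claim 3. The sequences $f'(v)-\chi^2e^{\psi}/\bar d$ and $f'(w)-\chi^2e^{-\psi}/\bar d$ are negligible.*

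All terms vanish for $|t|\ge30$. On $[-30,30]$ we have $\bar d=20+O(\varepsilon)$, and (13) gives

$$f'(v)=\frac{w''+f(v)}d,\qquad f'(w)=-\frac{v''+f(w)}d.$$

Since $w''-\bar w''$ and $v''-\bar v''$ are negligible, Lemma 2 proves the claim.

By Claim 2, $d$ has zeros $t_\pm\to\pm t_*$. Put $L=t_+-t_-$ and $Y=v(t_+)-v(t_-)$, and set

$$x_0(t)=\frac{v(t_-+Lt)-v(t_-)}Y,\qquad x_1(t)=\frac{w(t_-+Lt)-v(t_-)}Y.$$

These functions are distinct and have boundary values 0 and 1. They solve (13) for the nonlinearity $\hat f(y)=L^2Y^{-1}f(v(t_-)+Yy)$, which still tends to zero in $C^\omega$.

It remains to check (12). Up to an error that tends to zero in $C^\omega$, each $x_i'-1$ is a function of size $O(\varepsilon)$ with derivative $O(t_*\varepsilon)=O(1)$. Hence

$$\|x_i'-1\|_\omega\le C\varepsilon/\omega(\varepsilon)+o(1),$$

and $\varepsilon/\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

By Claim 3 and (4), $T_{x_i}$ converges in norm to an operator $z\mapsto K(g_iz)$. Here $g_i\ge0$ is supported within $O(\varepsilon)$ of $1/2$, and

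$$\int_0^1g_i=2t_*\cdot\frac{2\varepsilon}{20}\,(1+O(\varepsilon))=2+O(\varepsilon).$$

The kernel of $r\mapsto(Kr)'$ at the integration point $\tau$ is $-\tau$ or $1-\tau$, and $\|z\|_0\le\|z\|/2$. So the limit operator has norm at most $1/2+O(\varepsilon)$. Taking $\varepsilon$ small and then $N$ large proves (12) for $x_0,x_1$.

For $x^*$, use Lemma 4 and integrate by parts in the definition of $Q_{x^*}$. This gives $\|Q_{x^*}\|_0\le C\|\hat f\|_0$, and (4) applies. ∎

We now find the order of convergence in the Hölder case.

**Theorem 3.** Let $\omega(h)=h^s$ with $1/2<s<1$, and let

$$q=\frac{1+\sqrt{1+8s}}2 .$$

(i) If $\eta=\eta(s,M)$ is small enough, the iterates of Theorem 1 satisfy $\|x_n-x^*\|\le2^{-q^n}$ for all $n$.

(ii) There are $\lambda>1$ and $\kappa>0$ for which the problem (2) with $y_0=0$, $y_1=1$ and

$$f(y)=\kappa\sum_{j\ge0}\lambda^{-js}\cos(\lambda^jy)\tag{15}$$

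has the following property. There are starting functions satisfying (a)–(c) with $M=2$, and with $k_0$ arbitrarily small, such that $\|x_n-x^*\|_0\ge D^{q^n}$ for all $n$, where $D>0$ depends on $x_0$.

**Proof.** Note that $q^2=q+2s$ and $1+s<q<2$. Write $u=x^*$. Then $u\in\mathcal M$ and $\|u''\|_s\le C$. Put

$$\mathcal H(y,c)=cf(y+c)-\int_y^{y+c}f=c\int_0^1\big(f(y+c)-f(y+\theta c)\big)\,d\theta.\tag{16}$$

For $v=u+e\in\mathcal M$, define

$$R=f(u)-f(v)+f'(v)e,\qquad H=\mathcal H(u,e),\qquad P(t)=\int_0^t\frac{ee'}{u'v'}\,df(v).$$

A subscript $n$ refers to $v=x_n$. Set $\alpha_n=\|e_n\|_s$ and $\beta_n=\|e_n\|$.

*Claim 1. We have $\|H\|_0\le C\|e\|_s^{1+s}$ and $\|H\|_s\le C\|e\|_s$. Furthermore,*

$$\Big\|\int_0^tHg\Big\|_s\le C\|g\|_s\|e\|_s\|e\|\qquad(g\in C^s),\tag{17}$$

$$\int_0^tR=\frac H{u'}+\int_0^t\frac{Hu''}{u'^2}-P.\tag{18}$$

The first two bounds follow from (16). Let

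$$E=\int_u^v(y-u)f(y)\,dy=e^2\int_0^1\theta f(u+\theta e)\,d\theta,$$

so that $\|E\|_s\le C\|e\|_s^2$. For smooth $f$, differentiation gives

$$u'H=E'-f(v)ee',\qquad u'R=H'-f'(v)ee'.$$

These identities do not use (2), so their integrated forms extend to our $f$ by mollification with $u,v$ fixed. The first, with (7), gives (17). The second, with $H(0)=0$, gives (18).

*Claim 2. For $n\ge0$ and $0<h\le1$,*

$$\|F'(x_n)e_{n+1}-KP_n'\|_s\le C\alpha_n\beta_n,\tag{19}$$

$$\alpha_{n+1}+\|e_{n+1}'-H_n/u'\|_0\le C\alpha_n\big(\beta_nh^{s-1}+[e_n']_sh^{2s-1}\big),\tag{20}$$

$$\|e_{n+1}'\|_s\le C\alpha_n.\tag{21}$$

From (1) and (5),

$$e_{n+1}=-KR_n+T_{x_n}e_{n+1}.\tag{22}$$

By (4) and (17), the function $K((H_n/u')')$ has $C^s$ norm $O(\alpha_n\beta_n)$ and derivative $-H_n/u'+O(\alpha_n\beta_n)$. Also $\|K(H_nu''/u'^2)\|=O(\alpha_n\beta_n)$. So (18) gives (19).

The identity $F'(x)^{-1}=\mathrm{Id}+F'(x)^{-1}T_x$ and (10) show that the $F'(x_n)^{-1}$ are uniformly bounded for the norm $\|\cdot\|_s$. With (22), this bounds the left side of (20) by $C(\alpha_n\beta_n+\|P_n\|_0)$. Now $P_n=\int e_n'\,dZ$, where $Z=\int(e_n/u')\,dQ_{x_n}$ has $[Z]_s\le C\alpha_n$. Inequality (8) gives (20).

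Finally,

$$\int_0^tR_n=\int_0^1\!\!\int_0^te_n\,d(Q_{x_n}-Q_{u+\theta e_n})\,d\theta$$

has $C^s$ norm $O(\alpha_n)$. Hence $\alpha_{n+1}\le C\alpha_n$, and (21) follows from (22) and (10).

*Proof of (i).* Let $\varepsilon_n=c_0D_0^{q^n}$ with $0<c_0,D_0<1$. Choose $C_1$ such that $\|H_n/u'\|_0\le(C_1-1)\alpha_n^{1+s}$. For some $n\ge1$, suppose that

$$\alpha_{n-1}\le\varepsilon_{n-1},\qquad\alpha_n\le\varepsilon_n,\qquad\beta_n\le C_1\varepsilon_{n-1}^{1+s}.$$

Take $h=\varepsilon_{n-1}$ and use (21). The right side of (20) is at most

$$C\varepsilon_n\varepsilon_{n-1}^{2s}=Cc_0^{2s}\varepsilon_{n+1}\le\varepsilon_{n+1},$$

once $c_0\le1/C_1$ is small enough. Since $q>1+s$, we can then choose $D_0\le1/4$ such that $\varepsilon_{n+1}\le\varepsilon_n^{1+s}$ for all $n$. The three inequalities now pass from $n$ to $n+1$. They hold for $n=1$ if $\eta$ is small. Therefore $\beta_n\le4^{-q^{n-1}}\le2^{-q^n}$ for $n\ge1$, and $\beta_0\le2\eta\le1/2$.

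*Proof of (ii).* The series (15) has $\|f\|_s\le C\kappa$, and so have its partial sums. For small $\kappa$, let $u$ be the solution given by Lemma 4.

*Claim 3. For $\lambda$ close enough to 1, there is a function $\Gamma$ such that, for small $|c|$ and all intervals $I$ of length at most 1,*

$$\int_I\mathcal H(y,c)\,df(y)=|I|\,\Gamma(c)+O(|c|^{1+s}),\qquad c_1\kappa^2|c|^{2s}\le\Gamma(c)\le c_2\kappa^2|c|^{2s}.\tag{23}$$

*Here $c_1,c_2>0$ depend only on $s,\lambda$.*

By Lemma 1 we may integrate term by term. The $i$-th term of $\mathcal H(\cdot,c)$ is a sinusoid of frequency $\lambda^i$ and amplitude at most $\kappa|c|\lambda^{-is}\min(2,\lambda^i|c|)$. These amplitudes sum to $O(|c|^{1+s})$. Multiply such a term by the derivative of the $j$-th term of $f$. The nonconstant parts of the product have frequency at least $(1-1/\lambda)\lambda^j$. Their total contribution is thus $O(|c|^{1+s}\sum_j\lambda^{-js})$.

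The constant parts come from $i=j$ and sum to

$$\Gamma(c)=\frac{\kappa^2}2\sum_{j\ge0}\lambda^{-2js}\gamma(\lambda^jc),\qquad\gamma(\xi)=\xi\sin\xi+\cos\xi-1.$$

With $\Phi(\tau)=e^{-2s\tau}\gamma(e^\tau)$ and $c\ne0$, this is $\frac12\kappa^2|c|^{2s}\sum_{j\ge0}\Phi(\log|c|+j\log\lambda)$. Since $1<2s<2$, the continuous function $\Phi$ decays exponentially at both ends. Integration by parts gives

$$\int_{\mathbb R}\Phi=(2s-1)\int_0^\infty(1-\cos\xi)\,\xi^{-1-2s}\,d\xi>0.$$

For $\lambda$ near 1, the Riemann sums $\log\lambda\sum_{j\in\mathbb Z}\Phi(\tau+j\log\lambda)$ are close to this integral, uniformly in $\tau$. With such a $\lambda$ fixed, the omitted sum over $j<0$ tends to zero with $c$. This proves the claim.

We now choose the start. Let $\varphi=t(1-t)$. For small $\delta>0$, put

$$e_{-1}=\delta\varphi,\qquad H_{-1}=\mathcal H(u,e_{-1}),\qquad e_0=\delta^q\varphi-K((H_{-1}/u')'),\qquad x_0=u+e_0.$$

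The function $e_{-1}$ is only auxiliary, and we write $\alpha_{-1}=\|e_{-1}\|_s$. Claim 1 gives

$$\|e_0-\delta^q\varphi\|_s=O(\delta^2),\qquad\|e_0'-H_{-1}/u'\|_0=O(\delta^q),\qquad\|e_0'\|_s\le C\alpha_{-1}.\tag{24}$$

By (10), hypotheses (a)–(c) hold with $M=2$ for small $\kappa,\delta$, and $k_0\to0$ as $\delta\to0$. By Theorem 1 and Lemma 4, the iterates converge to $u$.

For constants $\nu>0$ and $\Lambda\ge10$ chosen below, let $\mathcal C$ be the cone of nonzero $z\in X$ such that

$$z\ge\tfrac14\|z\|_0\ \text{ on }[\tfrac13,\tfrac23],\qquad z\ge-\nu\|z\|_0\ \text{ on }[0,1],\qquad\|z\|_s\le\Lambda\|z\|_0.$$

Fix $0<\sigma<q-1-s$. We prove by induction on $n\ge0$ that, with $\varepsilon=\alpha_{n-1}$,

$$e_{n-1},e_n\in\mathcal C,\qquad\varepsilon^{q+\sigma}\le\alpha_n\le\varepsilon^{q-\sigma},\qquad\|e_n'-H_{n-1}/u'\|_0\le\varepsilon^{q-\sigma}.\tag{25}$$

For $n=0$ and small $\delta$ this follows from (24). Assume (25) up to index $n$. Then $\varepsilon\le\alpha_{-1}$, $\beta_n\le C\varepsilon^{1+s}$ and $\|e_n'\|_s\le C\varepsilon$. The symbols $o(\cdot)$ below refer to $\varepsilon\to0$ and are uniform in $n$.

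*Claim 4. With $r=e_n\Gamma(e_{n-1})/u'^2$, we have $\|P_n-\int_0^tr\|_0=o(\alpha_n\varepsilon^{2s})$.*

Let $I\subset[0,1]$ have length $L=\varepsilon^{(1-s)/2}$. Take any $\tau\in I$, put $c=e_{n-1}(\tau)$, and consider on $I$ the function

$$g=\frac{e_ne_n'}{u'x_n'}-\frac{e_n(\tau)}{u'(\tau)^2x_n'(\tau)}\,\mathcal H(x_n,c).$$

It has $[g]_s=O(\alpha_n\varepsilon)$. On $I$, both $x_n-u$ and $e_{n-1}-c$ are $o(\varepsilon)$. So (16) gives $\mathcal H(x_n,c)=H_{n-1}+o(\varepsilon^{1+s})$. Also $e_n/(u'^2x_n')$ varies by $O(\alpha_nL^s)$ on $I$. With (25), we get $\|g\|_0\le\vartheta\alpha_n\varepsilon^{1+s}$, where $\vartheta=o(1)$.

Inequality (8) with $h=\vartheta\varepsilon$ now gives

$$\Big|\int_Ig\,df(x_n)\Big|\le CL\alpha_n\varepsilon^{2s}(\vartheta^s+\vartheta^{2s-1}).$$

Substitute $y=x_n(t)$ in the integral of the second term of $g$, and use (23). Since $|x_n(I)|=Lx_n'(\tau)(1+o(1))$ and $\varepsilon^{1+s}=o(L\varepsilon^{2s})$, the increment of $P_n$ over $I$ is

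$$Lr(\tau)+o(L\alpha_n\varepsilon^{2s}).$$

Average this over $\tau\in I$, and sum over consecutive intervals in $[0,t]$. A remaining interval of length less than $L$ contributes $O(L\alpha_n\varepsilon^{2s})$, by (8) with $h=\varepsilon$. This proves the claim.

Put $m=\kappa^2\|e_n\|_0\|e_{n-1}\|_0^{2s}$. By (23) and the cone conditions, there are $c_3,C>0$, depending only on $s,\lambda$, such that

$$-C\nu m\le r\le Cm\ \text{ on }[0,1],\qquad r\ge c_3m\ \text{ on }[\tfrac13,\tfrac23].$$

We have $K1=\varphi/2$, and $K1_{[1/3,2/3]}$ is at least a positive multiple of $\varphi$. So $Kr\ge c_4m\varphi$ for small $\nu$, with $c_4>0$. Moreover, $Kr$ is within $C\nu m$ of the nonnegative concave function $Kr_+$, which on $[1/3,2/3]$ is at least one third of its maximum. We can therefore fix $\nu$ and $\Lambda$, depending only on $s,\lambda$, so that

$$Kr\ge0,\qquad Kr\ge\tfrac3{10}\|Kr\|_0\ \text{ on }[\tfrac13,\tfrac23],\qquad\|Kr\|_s\le\tfrac12\Lambda\|Kr\|_0,$$

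and $\|Kr\|_0$ is comparable to $m$.

By (19) and Claim 4, $\|F'(x_n)e_{n+1}-Kr\|_s=o(m)$ for fixed $\kappa$. Hence (10) gives

$$\|e_{n+1}-Kr\|_s\le(C\kappa+o(1))\,m.$$

Choose $\kappa$ small, and then $\delta$ small. It follows that $e_{n+1}\in\mathcal C$ and, with $C_2$ independent of $n$ and $\delta$,

$$C_2^{-1}\alpha_n\alpha_{n-1}^{2s}\le\alpha_{n+1}\le C_2\,\alpha_n\alpha_{n-1}^{2s}.\tag{26}$$

By (20) with $h=\varepsilon$, we also have $\|e_{n+1}'-H_n/u'\|_0\le C\alpha_n\varepsilon^{2s}$. Next, (25) gives

$$\alpha_n^{1+2s/(q-\sigma)}\le\alpha_n\varepsilon^{2s}\le\alpha_n^{1+2s/(q+\sigma)}.$$

Both exponents differ from $q=1+2s/q$ by less than $\sigma$, because $q(q-\sigma)>(1+s)^2>2s$. For small $\delta$ the constants are absorbed, and (25) holds for $n+1$.

By (26), the numbers $\ell_n=\log(1/\alpha_n)+(\log C_2)/(2s)$ satisfy $\ell_{n+1}\le\ell_n+2s\ell_{n-1}$. Thus $\ell_n=O(q^n)$. Since $\|e_n\|_0\ge\alpha_n/\Lambda$, this proves (ii). ∎

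## APPLICATIONS

**Example 1.** Let $y_0=0$, $y_1=1$, $x_0(t)=t$ and $J(1)<\infty$. By (10), Theorem 1 applies to every $f$ with $\|f\|_\omega$ small enough. This includes small multiples of the nowhere differentiable Weierstrass functions of exponent $s>1/2$, to which [1–5] do not apply.

Theorems 1 and 2 also decide the borderline cases. If $\omega(h)$ is comparable to $h^{1/2}(\log(1/h))^{-\gamma}$ near zero, the assertion of Theorem 1 holds exactly when $\gamma>1/2$.

**Example 2.** When $J(1)=\infty$, requiring more smoothness of $x_0$ does not restore Theorem 1. We construct smooth $f$ and $x_0$ for which $\|f\|_\omega$, $\|F'(x_0)-\mathrm{Id}\|$, $k_0$ and any prescribed $C^k$ norm of $x_0-t$ are arbitrarily small, but $F'(x_1)$ is singular.

Fix a small $\varepsilon$. Let $I=[\frac12,\frac12+\frac\varepsilon4]$ and $I'=[\frac12,\frac12+\frac\varepsilon2]$. Take $\chi\ne0$ supported inside $I$, and $a,b$ from Lemma 3. Put

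$$V(t)=t+\varepsilon,\qquad W'=1/(1+b),\qquad W(\tfrac12)=\tfrac12.$$

Then $V'W''$ is negligible. Solve the first equation (14) on $I'$ with $A(\frac12)=0$. Let $\zeta=1$ on $I$ and $\zeta=0$ near the right end of $I'$. For a parameter $\mu\ge0$, define $f(V)=\zeta A$ on $I'$, $f(W)=\mu a$ on $I$, and $f=0$ elsewhere. Then $\|f\|_\omega\to0$. This limit and those below are uniform for bounded $\mu$.

Extend $W|_I$ to a solution $w$ of $w''=f'(V)(V-w)-f(V)$ on $[0,1]$. By Lemma 2, $w\to t$ in $C^1$. Also $w$ is affine on each side of $[\frac12-\varepsilon,\frac12+\frac\varepsilon2]$. Fix $\varphi\in C_c^\infty(0,1)$ equal to 1 on $[\frac14,\frac34]$, and put

$$x_0=\varphi V+(1-\varphi)w.$$

Then $x_0\to t+\varepsilon\varphi$ in every $C^k$, and $x_0$ has the boundary values of $w$. Moreover $f(x_0)=f(V)$, and $f'(x_0)=f'(V)$ is negligible. Hence $F'(x_0)\to\mathrm{Id}$ and $x_1=w$.

On $I$ we have $f'(w)=\mu a'(1+b)=\mu((a+ab)'-ab')$. Outside $I$, the function $w$ meets the support of $f$ only where $w$ is affine. So $f'(w)-\mu\chi^2$ is negligible on $[0,1]$.

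Use the bound $|\int Q'z^2|\le2\|Q\|_0\int|zz'|$. For large $N$, it shows that the lowest Dirichlet eigenvalue of $-d^2/dt^2-f'(w)$ is positive at $\mu=0$ and negative at a fixed large $\mu$. By continuity it vanishes for some $\mu$, and then $F'(x_1)$ is singular.

**Example 3.** We return to the zero boundary values of [1], which force a turning point. Let $\omega$ be any modulus with $\omega(h)/h\to\infty$ as $h\to0$. Put $u=t(1-t)/2$ and $x_0=(1-\varepsilon)u$, with $\varepsilon>0$ small. We construct smooth $f$ such that $\|f-1\|_\omega$ and $\|F'(x_0)-\mathrm{Id}\|$ are arbitrarily small and $k_0\le\varepsilon$, but $F'(x_1)$ is singular.

Let $\tau\ll\varepsilon$. Choose a smooth $w$, symmetric about $1/2$, with $|w''|\le C$, which equals $1/8$ for $|t-\frac12|\le\tau$ and equals $u$ for $|t-\frac12|\ge2\tau$. For $f=1+g$, equation (6) with $x_1=w$ becomes

$$(x_0-w)\,g'(x_0)-g(x_0)=w''+1.$$

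By symmetry, this is a linear differential equation for $g$ in the variable $y=x_0(t)$. Since $w$ is constant near $1/2$, its coefficients extend smoothly past $\bar y=\max x_0$. Near $\bar y$ its leading coefficient has absolute value at least $\varepsilon/16$.

Solve it with $g=0$ for $y\le x_0(\frac12+2\tau)$, and cut $g$ off smoothly on $[\bar y,\bar y+\tau^2]$. Then $g$ is supported in an interval of length $3\tau^2$, and $|g'|\le C/\varepsilon$. Therefore

$$\|g\|_\omega\le\frac{C\tau^2}{\varepsilon\,\omega(\tau^2)},\qquad\int_0^1|g'(x_0)|\,dt\le\frac{C\tau}\varepsilon.$$

Both bounds tend to zero with $\tau$. For small $\tau$, $F'(x_0)$ is thus close to the identity, $x_1=w$, and $k_0\le\varepsilon$.

Now add $\mu g_1$ to $f$, where $g_1$ is smooth, $g_1'(1/8)=1$, $|g_1'|\le C$, and $g_1$ is supported in a short interval around $1/8$. This interval lies above $\bar y+\tau^2$, so the first step is unchanged.

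Choose $j$ such that the $j$-th Dirichlet eigenvalue of $-d^2/dt^2-f'(w)$ is positive at $\mu=0$. Since $f'(w)=\mu$ for $|t-\frac12|\le\tau$, the min–max principle makes this eigenvalue negative at $\mu_1=1+(j\pi/(2\tau))^2$, whatever the support of $g_1$. It therefore vanishes for some $\mu\in(0,\mu_1)$, and $F'(x_1)$ is singular. A short enough support makes $\mu_1\|g_1\|_\omega$ as small as we wish.
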